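# Sample Complexity of Discrete Diffusion at a Noise Floor: An Exponential Advantage of Masking on Low-Entropy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion has been argued to scale with the effective support of the data, and uniform diffusion with the ambient space. With clean samples and unrestricted estimators, the two are now known to have the same rates. We show that an exponential separation appears at a *noise floor*, where the data are observed, or the score is fitted, only from a positive forward time onward.

Consider sequences of $d$ tokens from a vocabulary of size $K$, with entropy at most $H$. Let $n^\star$ be the number of corrupted samples needed to reach total variation error $\varepsilon$. For every tokenwise forward process with a fixed rate matrix, small $\varepsilon$, and $\log(dK)\le H\le\varepsilon d$, we prove

$$\log n^\star\asymp h+(\sigma d)^{1/3}\Big(\frac{h}{\log(e+dK/h)}\Big)^{2/3},\qquad h=H/\varepsilon .$$

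Here $\sigma$ is the probability that a token has become a different valid token. The constants depend on the number of token states and on a bound on the noise level. For mixtures of masking and uniform replacement, they do not depend on $K$. At entropy $\log(dK)$, with the other parameters fixed, masking needs $d^{\Theta(1)}$ samples and every kernel with $\sigma>0$ needs $\exp(\Theta(d^{1/3}))$. We prove a corresponding separation for the score accuracy needed to guarantee a correct model.

## 1. Introduction

Discrete diffusion models generate sequences by learning to undo a Markov corruption of their tokens (Austin et al., 2021; Lou et al., 2024). The corruption is a design choice. A token may be masked, replaced by a random token, or subjected to a mixture of the two (von Rütte et al., 2025). Masking has often given the best likelihoods in language modeling (Sahoo et al., 2024).

Zhang et al. (2026) proposed a statistical explanation. Masking never turns a valid token into a wrong one, so its cost should reflect only the effective support of the data. Uniform replacement spreads mass everywhere, so its cost should reflect the ambient space. They supported this with total variation bounds of $\widetilde O(\sqrt{2^dd|\mathrm{supp}\,P|/n})$ and $\widetilde O(\sqrt{dK^{d+1}/n})$, respectively, and asked for a comparison of richer kernel families.

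Both are upper bounds, and later work closed the gap between them. When the samples are clean and the early stopping time $t_0$ tends to zero, both kernels attain the same minimax rates on sparse distributions (Blunda et al., 2026; see also Yoon & Chakraborty, 2026). In that regime the kernel destroys no information.

At a fixed $t_0>0$ it does. The population training loss then depends on the data only through their corrupted law at time $t_0$, up to an additive constant. The same is true of any method trained on corrupted samples (Daras et al., 2023). This leads to the following question.

*What does a noise floor cost, and which property of the forward kernel decides whether that cost depends on the ambient space?*

**Our contributions** We determine the cost up to a constant factor in the exponent.

● **A sharp law for tokenwise kernels.** For small $\varepsilon$ and $\log(dK)\le H\le\varepsilon d$, we prove the formula in the abstract for learning from corrupted samples (Theorem 3.4). Apart from constants, the kernel enters only through $\sigma d$, the expected number of substitutions per sequence.

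● **An exponential separation.** At entropy $\log(dK)$, with $K$, $\varepsilon$ and the kernel fixed, the sample complexity is polynomial in $d$ exactly when $\sigma=0$. Otherwise it is $\exp(\Theta(d^{1/3}))$ (Corollary 3.5). The same exponent governs how accurately the score must be fitted (Proposition 3.2 and Lemma 3.3).

● **A separation at bounded entropy.** For any fixed kernel with $\sigma>0$, there are data of entropy $O(1)$ and a model that generates invalid sequences half of the time, yet has loss $\exp(-\Omega(d^{1/5}))$ above the noise floor. Under masking, the loss of such a model is bounded below independently of $d$ (Theorem 4.1).

These results are information-theoretic. We do not claim that our estimators are computationally efficient.

**Related work** Cho & Wu (2026) prove minimax bounds for score estimation. Amin et al. (2025) and Gourevitch et al. (2026) attribute the empirical gap between kernels to parameterization. Cai & Shi (2026) study identifiability when masked prediction omits the *high* mask rates, which is complementary to our setting.

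The closest mathematical work concerns population recovery on binary strings (Dvir et al., 2012). Under erasures, every probability can be estimated to accuracy $\delta$ at cost polynomial in $1/\delta$ (Moitra & Saks, 2013). Under bit flips the cost is $\exp(\Theta(d^{1/3}\log^{2/3}(1/\delta)))$ (Polyanskiy et al., 2017; De et al., 2020). The exponent $1/3$ originates in those papers. Taking $\delta=e^{-O(h)}$ already gives our upper bound for binary masking, and it gives $\exp(O(d^{1/3}h^{2/3}))$ for flips.

The lower bounds in those papers concern pointwise error and do not restrict the entropy. For distributions with exactly $k$ atoms, flips cost only polynomially many samples (De et al., 2016). We show that this tractability does not extend from support to effective support. We also show that pointwise recovery is suboptimal by a factor $\log^{2/3}(e+dK/h)$ in the exponent, and we treat general kernels and vocabularies.

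Our proofs borrow four ideas: the query ordering of Kothari (2014), the combination of exact zeros with Chebyshev polynomials of Kahn et al. (1996), the dual polynomial for OR of Špalek (2008), and soft covering (Wyner, 1975).

**Notation**: Logarithms are natural, $\mathrm{Ent}$ is Shannon entropy, and $x^i$ is the $i$-th token of $x$. We set $\mathrm{hel}^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, so that $\mathrm{hel}^2\le\min\{\mathrm{KL},2\,\mathrm{TV}\}$. Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on the constant $B$ of Definition 2.1.

## 2. Discrete Diffusion Model

### 2.1. Forward Process and Noise Floor

The data have law $P$ on $[K]^d$, with $K\ge2$. Each token evolves independently on a finite set $\mathcal Y\supseteq[K]$ with generator $\beta_tR$. States outside $[K]$, such as masks, are auxiliary. The tokenwise kernel at time $t_0$ is

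$$W=\exp(\tau R),\qquad\tau=\int_0^{t_0}\beta_t\,dt .$$

We write $W_a=W(\cdot|a)$. For a signed measure $f$ on sequences, $Wf$ is the result of applying $W$ to every token. Thus $P_{t_0}=WP$.

Let $q_t(x\to y)$ be the forward rates on sequences, and put $u=P_t(x)/P_t(y)$. The score entropy of a score $s=s_t(x,y)$ is

$$\mathcal L_t(s)=\sum_yP_t(y)\sum_{x\ne y}q_t(x\to y)\,\big(s-u\log s+u\log u-u\big).$$

We use two standard facts. First, the backward process driven by $s$ and started from $P_T$ has KL error at most $\int_{t_0}^T\mathcal L_t(s)\,dt$ at time $t_0$ (Chen & Ying, 2024). If it is started from a prior $P_\infty$ instead, its output law $\widehat P$ therefore satisfies

$$\mathrm{hel}(WP,\widehat P)\le\mathcal E(s):=\Big(\int_{t_0}^T\mathcal L_t(s)\,dt\Big)^{1/2}+\big(2\,\mathrm{TV}(P_T,P_\infty)\big)^{1/2}.\tag{1}$$

Second, let $s^Q$ be the exact score of a model $Q$ with $P\ll Q$. The forward equation gives $\mathcal L_t(s^Q)=-\frac{d}{dt}\mathrm{KL}(P_t\|Q_t)$, so

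$$\int_{t_0}^T\mathcal L_t(s^Q)\,dt=\mathrm{KL}(WP\|WQ)-\mathrm{KL}(P_T\|Q_T).\tag{2}$$

### 2.2. Kernels for Sequence Generation

Define the *substitution probability*

$$\sigma=\max_{a\in[K]}\ \sum_{b\in[K]\setminus\{a\}}W(b|a).$$

It vanishes for masking, including token-dependent and hierarchical masking. Our proofs use only two properties of the kernel.

**Definition 2.1.** For $B\ge1$, the kernel $W$ is *$B$-regular* if the following hold.

(i) There are functions $\xi_1,\dots,\xi_K$ on $\mathcal Y$ such that, for all $a,b\in[K]$ and $z\in\mathbb R^K$,

$$\mathbb E_{W_a}\xi_b=\mathbb 1\{a=b\},\qquad\mathrm{Var}_{W_a}\Big(\sum_bz_b\xi_b\Big)\le B\Big(z_a^2+\frac\sigma K\sum_bz_b^2\Big).$$

(ii) If $\sigma>0$, there are a token $a$ and a distribution $\mu$ on $[K]\setminus\{a\}$ with $\chi^2(W\mu\|W_a)\le B/\sigma$.

The *hybrid kernel* keeps a token with probability $\alpha\in(0,1]$. Otherwise it draws a uniform token with probability $\omega$ and masks with probability $1-\omega$. Masking is the case $\omega=0$, and uniform replacement is $\omega=1$. Here $\sigma=(1-\alpha)\,\omega\,(1-1/K)$.

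**Lemma 2.2.** *(a) Every hybrid kernel is $(2/\alpha^2)$-regular.*

*(b) Let $R$ be any rate matrix whose exit rates are at most $\Lambda/\tau$. Then $\exp(\tau R)$ is $B$-regular, with $B$ depending only on $|\mathcal Y|$ and $\Lambda$.*

The proof is in Appendix A.

## 3. Statistical Theory

Let $\mathcal P_H$ be the set of distributions on $[K]^d$ with entropy at most $H$. Let $n^\star$ be the least $n$ for which some estimator, given $n$ independent draws from $WP$, has expected TV error at most $\varepsilon$ for every $P\in\mathcal P_H$. Put

$$h=\frac H\varepsilon,\qquad m=\frac{h}{\log(e+dK/h)},\qquad\Gamma=(\sigma d)^{1/3}m^{2/3}.$$

By Markov's inequality, the sequences with $P(x)\ge e^{-4h}$ carry mass at least $1-\varepsilon/4$. So $h$ bounds the logarithm of the effective support size, up to a constant. Our main results assume

$$0<\varepsilon\le\varepsilon_0,\qquad\log(dK)\le H\le\varepsilon d,\tag{3}$$

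where $\varepsilon_0$ is a small absolute constant. In this range $1/(2\varepsilon)\le m\le h\le d$.

### 3.1. Generalization Bound

The central step is to estimate the probability of a small set from a corrupted sequence. The guarantee must hold for every clean input, because the tail of $P$ is unrestricted.

**Lemma 3.1.** *Let $W$ be $B$-regular, $h\ge1$ and $\delta\in(0,1/2]$. For every $A\subseteq[K]^d$ with $|A|\le e^{4h}$, there is a function $Z_A$ on $\mathcal Y^d$ such that, for all $x\in[K]^d$ and $Y\sim W\delta_x$,*

$$\big|\mathbb EZ_A(Y)-\mathbb 1_A(x)\big|\le\delta,\qquad\mathbb EZ_A(Y)^2\le V,$$

*where $\log V\lesssim h+\log\frac1\delta+(\sigma d)^{1/3}\big(m+\log\frac1\delta\big)^{2/3}$.*

The proof is in Appendix B.1. Testing each member of $A$ separately would require precision $e^{-4h}$, which would put $h$ in place of $m$. We instead arrange $A$ in a search tree in which every path has only $O(m)$ long searches. High precision is then needed only on a small set of features.

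**Proposition 3.2.** *Let $W$ be $B$-regular, assume (3), and let $P\in\mathcal P_H$. For any score $s$, let $\widehat P$ be the sampler output in (1), and let $\widehat Q$ minimize $\mathrm{hel}(WQ,\widehat P)$ over all distributions $Q$ on $[K]^d$. Then*

$$\mathrm{TV}(P,\widehat Q)\le\frac\varepsilon2+e^{C(h+\Gamma)}\,\mathcal E(s).$$

The proof is in Appendix B.2. The decomposition of Zhang et al. (2026) contains an additive early stopping term $d(1-\alpha_{t_0})$, which is vacuous once one token per sequence is corrupted. Proposition 3.2 replaces that term by a multiplicative factor. When $\sigma=0$, the factor does not involve $d$.

### 3.2. Comparison of Forward Kernels

The next lemma shows that the term $\Gamma$ is unavoidable whenever it dominates.

**Lemma 3.3.** *Let $W$ be $B$-regular, assume (3), and suppose $\Gamma\ge Ch$ for a sufficiently large $C$. There are $P_+,P_-\in\mathcal P_H$ with*

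$$\mathrm{TV}(P_+,P_-)=4\varepsilon,\qquad\mathrm{TV}(WP_+,WP_-)\le e^{-c\Gamma}.$$

*Moreover, a single score $s$ has $\int_{t_0}^T\mathcal L_t(s)\,dt\le e^{-c\Gamma}$ under both data distributions, for every $T\ge t_0$.*

The proof is in Appendix C.2. No post-processing of this score can be within $\varepsilon$ of both distributions. We can now state the main result.

**Theorem 3.4.** *Let $W$ be $B$-regular and assume (3). Then*

$$\log n^\star\ \asymp\ h+(\sigma d)^{1/3}\Big(\frac{h}{\log(e+dK/h)}\Big)^{2/3},$$

*with constants depending only on $B$.*

The proof is in Appendix C.3. Taking $H=\log(dK)$ with $K$ and $\varepsilon$ fixed makes $m$ of constant order, which gives the following dichotomy.

**Corollary 3.5.** *Fix $K$, $\varepsilon\le\varepsilon_0$ and a kernel $W=\exp(\tau R)$, and let $H=\log(dK)$. As $d\to\infty$,*

$$n^\star=d^{\Theta(1)}\quad\text{if }\sigma=0,\qquad\qquad n^\star=\exp\big(\Theta(d^{1/3})\big)\quad\text{if }\sigma>0.$$

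**Masking depends only on effective support** When $\sigma=0$, Theorem 3.4 gives $\log n^\star\asymp h$. This is also the order for clean samples, which correspond to $W=I$.

**Substitution depends on length** When $\sigma>0$, the ambient space enters through $d$. For hybrid kernels with fixed $\alpha$ we always have $\log n^\star\lesssim d$ in the range (3). The logarithmic cost therefore does not grow like $d\log K$ as the vocabulary grows.

**A substitution budget** The second term of Theorem 3.4 is $O(h)$ exactly when

$$\sigma d\ \lesssim\ h\log^2(e+dK/h).$$

A hybrid kernel can make this many substitutions per sequence before $\log n^\star$ changes order. A vanishing $t_0$ stays within this budget, which agrees with the equal rates of Blunda et al. (2026). Data with $h\asymp d$ also stay within it, so the separation is a low-entropy phenomenon.

## 4. Adaptivity to Distributional Structures

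Theorem 3.4 assumes at least logarithmic entropy. For the purpose of validating a model by its loss, the separation persists at bounded entropy. The reason is that a trained model need not share the low entropy of the data.

**Theorem 4.1.** *Fix a $B$-regular kernel $W$.*

*(a) Suppose $\sigma=0$. For all $d$, $H\ge0$ and $\varepsilon\in(0,1/2]$, every $P\in\mathcal P_H$ and every distribution $Q$ with $\mathrm{TV}(P,Q)\ge\varepsilon$ satisfy*

$$\mathrm{KL}(WP\|WQ)\ge\exp\big(-C(H/\varepsilon+\log(1/\varepsilon))\big).$$

*(b) Suppose $\sigma>0$. There are $c_W,C_W>0$ such that, for all large $d$, some $P$ with $\mathrm{Ent}(P)\le C_W$ and some $Q$ satisfy*

$$Q(\mathrm{supp}\,P)=\tfrac12,\qquad\mathrm{KL}(WP\|WQ)\le\exp(-c_Wd^{1/5}).$$

The proof is in Appendix D. By (2), the divergence in this theorem bounds the model's loss above the noise floor. It equals the loss over $[t_0,\infty)$ when $\mathrm{KL}(P_T\|Q_T)\to0$.

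In part (b), the data put mass $1-O(d^{-1/5})$ on a single sequence. The small remaining tail is enough to conceal a constant rate of invalid outputs.

## 5. Conclusion

At a noise floor, and in the entropy range (3), the cost of a tokenwise kernel is set by the entropy of the data and the expected number of substitutions. Kernels without substitutions pay only for effective support. Every other fixed kernel pays a stretched exponential in the sequence length. This gives a setting in which the advantage of masking proposed by Zhang et al. (2026) holds, with matching bounds.

We do not know whether the exponent $1/5$ in Theorem 4.1(b) is optimal. Lemma 3.1 shows that it cannot exceed $1/3$. It also remains open whether gradient-trained denoisers attain the bounds proved here.

## Impact Statement

This work is mathematical and involves no data or deployed models.

## A. Deferred Proofs for Section 2

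**Proof of Lemma 2.2(a).** Take $\xi_b(y)=(\mathbb 1\{y=b\}-(1-\alpha)\omega/K)/\alpha$, which has the required mean. Extend $z$ by zero at the mask. Then $\sum_bz_b\xi_b(Y)$ equals $z_Y/\alpha$ up to a constant, so its variance is at most

$$\frac{z_a^2}{\alpha}+\frac{(1-\alpha)\omega}{K\alpha^2}\sum_bz_b^2 .$$

Since $(1-\alpha)\omega\le2\sigma$, this proves (i). For (ii), take $\mu$ uniform on $[K]\setminus\{a\}$. Then $\chi^2(W\mu\|W_a)=\alpha^2/W(a|a)+\alpha^2/\sigma\le2/\sigma$.

**Proof of Lemma 2.2(b).** For (i), it suffices to find a function $u$ on $\mathcal Y$, linear in $z$, with $\mathbb E_{W_a}u=z_a$ and $\mathbb E_{W_a}u^2\le C_\Lambda(z_a^2+\sigma\|z\|_\infty^2)$.

Suppose $\sigma>e^{-\Lambda}/2$. Extend $z$ by zero and take $u=\exp(-\tau R)z$. Then $\|u\|_\infty\le e^{2\Lambda}\|z\|_\infty$, which suffices.

Suppose $\sigma\le e^{-\Lambda}/2$. The matrix $G=(W(b|a))_{a,b\in[K]}$ has diagonal entries at least $e^{-\Lambda}$ and is diagonally dominant. Take $u=G^{-1}z$ on $[K]$ and $u=0$ elsewhere. Then

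$$\|u\|_\infty\le2e^\Lambda\|z\|_\infty,\qquad|u(a)|\le e^\Lambda\big(|z_a|+\sigma\|u\|_\infty\big).$$

The claim follows from $\mathbb E_{W_a}u^2\le u(a)^2+\sigma\|u\|_\infty^2$.

For (ii), put $N=|\mathcal Y|$ and $M=\Lambda I+\tau R$. This matrix is nonnegative with row sums $\Lambda$, and $W=e^{-\Lambda}e^M$. Erasing the loops of a walk of length $j$ leaves a path formed by $\ell<N$ of its steps. Fix these steps and sum over the others, each of which contributes at most $\Lambda$. This gives, entrywise,

$$M^j\le\sum_{\ell<N}\binom j\ell\Lambda^{j-\ell}M^\ell .$$

Hence $e^{2M}\le2^Ne^{2\Lambda}e^M$, that is, $W^2\le2^Ne^\Lambda W$. Choose tokens $a\ne b$ with $W(b|a)\ge\sigma/K$. Since $W(b|a)W(y|b)\le W^2(y|a)$, we get $W_b\le(2^Ne^\Lambda K/\sigma)\,W_a$. This proves (ii) with $\mu=\delta_b$. ∎

## B. Deferred Lemmas and Proofs for Section 3.1

**Lemma B.1.** *For integers $p,r\ge1$, there is a finite sum $g_{p,r}(w)=\sum_qc_qe^{-\theta_qw}$ with $0\le\theta_q\le12/r$ and $\sum_q|c_q|\le e^{8pr}$, such that*

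$$g_{p,r}(0)=1,\qquad|g_{p,r}(w)|\le e^{-p}w^{-2}\quad(w=1,2,\dots).$$

*Proof.* Let $T_r$ be the Chebyshev polynomial of degree $r$, and put

$$\Phi(u)=\frac{1-T_r(2u-1)}{2r^2(1-u)}.$$

This polynomial has degree $r-1$. It satisfies $\Phi(1)=1$, and $0\le\Phi(u)\le1/(r^2(1-u))$ on $[0,1)$. Its roots lie in $[0,1]$, so its absolute coefficients sum to $|\Phi(-1)|\le6^r$.

Set $\gamma=3/(pr^2)$ and $u_w=e^{-\gamma w}$. Define

$$g_{p,r}(w)=\big(u_w\Phi(u_w)\big)^{3p}\prod_{j=1}^p\frac{u_w-u_j}{1-u_j}.$$

This equals $1$ at $w=0$ and vanishes at $w=1,\dots,p$. For $w>p$,

$$u_w\Phi(u_w)\le\frac1{r^2(e^{\gamma w}-1)}\le\frac p{3w},\qquad\prod_{j=1}^p\frac{u_j-u_w}{1-u_j}\le\prod_{j=1}^p\frac{w-j}j\le\Big(\frac{3w}p\Big)^p .$$

So $|g_{p,r}(w)|\le(p/3w)^{2p}\le9^{-p}p^2w^{-2}\le e^{-p}w^{-2}$.

The degree in $u_w$ is at most $4pr$, so $\theta_q\le4pr\gamma=12/r$. Finally, $(1+u_j)/(1-u_j)\le1+2/(\gamma j)\le2pr^2/j$. Therefore $\sum_q|c_q|\le6^{3pr}(2er^2)^p\le e^{8pr}$. ∎

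### B.1. Proof of Lemma 3.1

We may assume that $A$ is nonempty. A *feature* is one of the $dK$ functions $\mathbb 1\{x^i=b\}$. For a set $E$ of features, let $w_E(x)$ count those present in $x$. Define the *test*

$$\mathsf T[E,p](x)=g_{p,r}(w_E(x)),\qquad r=\Big\lceil36B+\Big(\frac{\sigma|E|}{Kp}\Big)^{1/3}\Big\rceil .$$

Every test is bounded by $1$ in absolute value. The choice of $r$ gives

$$\frac{\sigma|E|}{Kr^2}\le pr\lesssim p+\Big(\frac{\sigma|E|}K\Big)^{1/3}p^{2/3}.\tag{4}$$

**Step 1: a search tree.** The root is $A$, and the leaves are singletons. At a node $S$ with $|S|\ge2$, call a feature *eligible* if at most half of the members of $S$ have it. List eligible features $F_1,\dots,F_J$ greedily. Each $F_j$ is present in as many members not covered by $F_1,\dots,F_{j-1}$ as possible. Stop when no eligible feature covers a new member.

Let $S_j$ consist of the members first covered by $F_j$. Each position has at most one ineligible token, so at most one member remains uncovered. If there is one, it forms $S_{J+1}$, and we set $F_{J+1}\equiv1$. The sets $S_j$ are the children of $S$. Their sizes are nonincreasing, so $|S_j|\le|S|/\max\{2,j\}$.

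Fix $a\in A$, and let $j_1,\dots,j_s$ be the child indices along its path. Then $\prod_t\max\{2,j_t\}\le e^{4h}$, so $s\le6h$. Put $L=\lceil(e+dK/h)^{1/2}\rceil$, and call step $t$ *long* if $j_t>L$. The number of long steps is at most $4h/\log L\le8m$.

Define the following sets of features, all absent from $a$.

- $E_t=\{F_1,\dots,F_{j_t-1}\}$, taken at the $t$-th node of the path. These sets are disjoint, because a feature absent from an entire child is never listed below it.
- $E'$ is the union over $t$ of the first $\min\{L,j_t-1\}$ features of $E_t$. Thus $|E'|\le6hL$.
- $E''$ contains every feature absent from $a$. Thus $w_{E''}(x)$ is the Hamming distance from $x$ to $a$.

With $p'=\lceil4h\rceil$ and $p''=\lceil8m+1+\log(1/\delta)\rceil$, set

$$\varphi_a=\mathsf T[E',p']\cdot\mathsf T[E'',p'']\cdot\prod_{t=1}^sF_{j_t}\cdot\prod_{t\text{ long}}\mathsf T[E_t,1].$$

Then $\varphi_a(a)=1$.

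**Step 2: approximation.** Fix $x\in[K]^d$. Let $G(0)=1$ and $G(w)=e^{-1}w^{-2}$ for $w\ge1$, so that $\sum_wG(w)\le2$. Give the edge from $S$ to $S_j$ the weight

$$F_j(x)\cdot\mathbb 1\{F_i(x)=0\text{ for all }i\le\min(L,j-1)\}\cdot\begin{cases}1,&j\le L,\\[2pt]\tfrac12G\big(\sum_{i<j}F_i(x)\big),&j>L.\end{cases}$$

The weights leaving any node sum to at most $1$. Indeed, if $F_i(x)=1$ for some $i\le L$, only the first such index has nonzero weight. Otherwise only long edges have nonzero weight, and the counts $\sum_{i<j}F_i(x)$ are distinct among the indices with $F_j(x)=1$.

It follows that the products of weights along root-to-leaf paths sum to at most $1$. Each path has at most $8m$ long edges. Hence

$$\sum_{a:\ w_{E'}(x)=0}\ \prod_tF_{j_t}(x)\prod_{t\text{ long}}\big|\mathsf T[E_t,1](x)\big|\le2^{8m}.$$

For every other $a$ we have $|\mathsf T[E',p'](x)|\le1/|A|$. For $a\ne x$ we also have $|\mathsf T[E'',p''](x)|\le e^{-p''}$. Therefore

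$$\Big|\sum_{a\in A}\varphi_a(x)-\mathbb 1_A(x)\Big|\le\sum_{a\ne x}|\varphi_a(x)|\le e^{-p''}(2^{8m}+1)\le\delta .$$

**Step 3: an unbiased estimator of $\varphi_a$.** Let $\Sigma$ be the sum of $pr$ over the tests in $\varphi_a$. The product $\prod_tF_{j_t}(x)$ equals $\prod_{i\in I}\mathbb 1\{x^i=a^i\}$ for some set $I$ of at most $6h$ positions. Expanding the tests writes $\varphi_a$ as a linear combination of functions

$$\prod_{i\in I}\mathbb 1\{x^i=a^i\}\prod_{i\notin I}e^{-\theta_{i,x^i}},\tag{5}$$

whose absolute coefficients sum to at most $e^{8\Sigma}$. No exponential factor is needed on $I$, because all tested features are absent from $a$.

Each feature occurs in at most three tests. Hence $0\le\theta_{i,b}\le1/B$, and (4) gives

$$\frac\sigma K\sum_{i,b}\theta_{i,b}^2\le3\sum_{\text{tests}}\frac{\sigma|E|}K\Big(\frac{12}r\Big)^2\le432\,\Sigma .$$

For $i\in I$, estimate the factor in (5) by $\xi_{a^i}(Y^i)$. Its second moment is at most $3B$. For $i\notin I$, put $z_b=1-e^{-\theta_{i,b}}$ and use $1-\sum_bz_b\xi_b(Y^i)$. This is unbiased, and its second moment is at most

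$$(1-z_{x^i})^2+Bz_{x^i}^2+\frac{B\sigma}K\sum_bz_b^2\le1+\frac{B\sigma}K\sum_b\theta_{i,b}^2 ,$$

where we used $0\le z_b\le\theta_{i,b}\le1/B$.

The tokens of $Y$ are independent. The product of these estimators is therefore unbiased for (5), with second moment at most $(3B)^{6h}e^{432B\Sigma}$. By Minkowski's inequality, $\varphi_a$ has an unbiased estimator with second moment at most $e^{C(h+\Sigma)}$.

**Step 4: the total cost.** Apply (4) to each kind of test.

- The long steps contribute $O(m+\Gamma)$ to $\Sigma$. This follows from Hölder's inequality, since there are at most $8m$ of them and $\sum_t|E_t|\le dK$.
- The test on $E'$ contributes $O(h+h(\sigma L/K)^{1/3})$. If $h\ge dK$, this is $O(h)$. Otherwise $L\lesssim(dK/h)/\log^2(e+dK/h)$, so it is $O(h+\Gamma)$.
- The test on $E''$ contributes $O(p''+(\sigma d)^{1/3}(p'')^{2/3})$.

Let $Z_A$ be the sum of the estimators over $a\in A$. Summing costs a further factor $|A|^2\le e^{8h}$ in the second moment. ∎

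### B.2. Proof of Proposition 3.2

For any distribution $Q$, let $A=\{x:P(x)\ge e^{-4h},\ P(x)>Q(x)\}$. Then $|A|\le e^{4h}$, and

$$\mathrm{TV}(P,Q)\le\varepsilon/4+P(A)-Q(A).\tag{6}$$

Apply Lemma 3.1 with $\delta=\varepsilon/16$. By Cauchy–Schwarz,

$$|\mathbb E_{WP}Z_A-\mathbb E_{WQ}Z_A|\le2\sqrt V\,\mathrm{hel}(WP,WQ).$$

Thus

$$\mathrm{TV}(P,Q)\le3\varepsilon/8+2\sqrt V\,\mathrm{hel}(WP,WQ).\tag{7}$$

Under (3) we have $\log(1/\delta)\lesssim m$, so $\log V\lesssim h+\Gamma$. The definition of $\widehat Q$, the triangle inequality and (1) give $\mathrm{hel}(WP,W\widehat Q)\le2\mathcal E(s)$. Substituting this into (7) completes the proof. ∎

## C. Deferred Lemmas and Proofs for Section 3.2

### C.1. Moment Matching with Bounded Mean

**Lemma C.1.** *For each integer $r\ge2$ and each of the node sets*

$$\mathcal N_1=\{0,2,3\}\cup\{j^2:1\le j\le r\},\qquad\mathcal N_2=\{0,1,2r\}\cup\{rj^2:1\le j\le r\},$$

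*there are coefficients $c_w$ on the nodes, with alternating signs and $c_0>0$, such that*

$$\sum_w|c_w|=1,\qquad\sum_ww|c_w|\le C_0,\qquad\sum_wc_ww^q=0\quad(0\le q\le r).$$

*Here $C_0$ is an absolute constant.*

*Proof.* For a node set containing $0$, consider the divided-difference coefficients

$$\tilde c_w=\prod_{v\ne0}v\Big/\prod_{v\ne w}(v-w).$$

They alternate in sign and have $\tilde c_0=1$. They annihilate every polynomial whose degree is at most the number of nodes minus two.

First take the $r+2$ nodes $\mathcal V=\{0,2\}\cup\{j^2:1\le j\le r\}$. For $j\ge1$ we have $\prod_{0\le i\le r,\,i\ne j}|i^2-j^2|=(r-j)!\,(r+j)!/2$. So

$$|\tilde c_{j^2}|=\frac{4(r!)^2}{(r-j)!\,(r+j)!\,|j^2-2|}\le\frac8{j^2},\qquad|\tilde c_2|=\prod_{j=1}^r\Big|1-\frac2{j^2}\Big|^{-1}=O(1).$$

Hence $\sum_w|\tilde c_w|=O(1)$.

Dilating the nodes does not change the coefficients. Adding a node $z$ multiplies each existing $\tilde c_w$ by $z/(z-w)$, and the new coefficient is minus the sum of the others. Now $\mathcal N_1=\mathcal V\cup\{3\}$ and $\mathcal N_2=r\mathcal V\cup\{1\}$. In both cases $wz/|z-w|\le12$ at every existing node. The new coefficients therefore satisfy $\sum_w(1+w)|\tilde c_w|=O(1)$. Divide them by $\sum_w|\tilde c_w|\ge1$. ∎

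Let $a$ be a token, and let $\mu$ be a distribution on the other tokens with $\chi^2(W\mu\|W_a)\le\kappa$. On blocks of length $\ell$, define $U_w$ as follows. Choose $w$ positions uniformly, fill them independently from $\mu$, and put $a$ in all other positions. The laws $U_w$ have disjoint supports.

**Lemma C.2.** *Take coefficients from Lemma C.1 with largest node $N\le\ell$, and put $f=\sum_wc_wU_w$. If $e^3\kappa N^2\le r\ell$, then $\|Wf\|_1\le e^{-r}$.*

*Proof.* Let $v=W\mu/W_a-1$. Under $W_a$ it has mean zero and variance at most $\kappa$. The density of $WU_w$ with respect to $W_a^{\otimes\ell}$ is

$$\sum_{J\subseteq[\ell]}\frac{\binom w{|J|}}{\binom\ell{|J|}}\prod_{i\in J}v(y^i).$$

The products over distinct sets $J$ are orthogonal. In the density of $Wf$, all terms with $|J|\le r$ cancel. Bounding the $L^1$ norm by the $L^2$ norm gives

$$\|Wf\|_1^2\le\sum_{r<q\le N}\kappa^q\frac{\binom Nq^2}{\binom\ell q}\le\sum_{q>r}\Big(\kappa\cdot\frac N\ell\cdot\frac{eN}r\Big)^q\le\sum_{q>r}e^{-2q}\le e^{-2r}.\qquad∎$$

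### C.2. Proof of Lemma 3.3

Take $a,\mu$ from Definition 2.1(ii), and put $\kappa=B/\sigma$. For a small absolute constant $\eta$, set

$$k=\lfloor\eta m\rfloor,\qquad\ell=\lfloor d/k\rfloor,\qquad r=\big\lfloor(\sigma\ell/B)^{1/3}/e\big\rfloor .$$

Choosing $\varepsilon_0\le\eta/2$ ensures that $k\ge1$ and $k\ge\eta m/2$. The hypothesis $\Gamma\ge Ch\ge Cm$ makes $\sigma d/m$ large. So $r\ge2$ and $rk\gtrsim\Gamma$.

Let $f$ be given by the nodes $\mathcal N_1$. Lemma C.2 applies with $N=r^2$. Let $F=f^{\otimes k}$, padded to length $d$ with the token $a$. Then $F$ has total mass zero, $\|F\|_1=1$, and $\|WF\|_1\le e^{-rk}$.

Under the distribution $|f|$, the number of tokens different from $a$ has mean at most $C_0$, and hence has bounded entropy. Given that this number is $w$, the block has entropy at most $w\log(\ell K)$. The function $x\mapsto x\log(e+dK/x)$ is increasing. So, for an absolute constant $C_1$,

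$$\mathrm{Ent}(|F|)\le C_1k\log(e+dK/k)\le C_1\eta\big(2+\log(1/\eta)\big)h\le h/16$$

once $\eta$ is small enough.

The distributions $2F^+$ and $2F^-$ have disjoint supports and average $|F|$. By concavity, each has entropy at most $h/8$. Fix any sequence $x_0$, and define

$$P_\pm=(1-4\varepsilon)\,\delta_{x_0}+4\varepsilon\cdot2F^\pm .$$

Their entropies are at most $\log2+H/2\le H$. Since $P_+-P_-=8\varepsilon F$, we have $\mathrm{TV}(P_+,P_-)=4\varepsilon$ and $\mathrm{TV}(WP_+,WP_-)\le4\varepsilon e^{-rk}$.

For the last assertion, note that any two distributions $p,q$ satisfy

$$\mathrm{KL}\Big(p\,\Big\|\,\frac{p+q}2\Big)\le\sum\frac{(p-q)^2}{2(p+q)}\le\mathrm{TV}(p,q).\tag{8}$$

Take $s$ to be the score of $(P_++P_-)/2$, and apply (2) and (8). ∎

### C.3. Proof of Theorem 3.4

**Upper bound.** Let $\mathcal A$ be the family of sets of at most $e^{4h}$ sequences. Then $\log|\mathcal A|\le e^{4h}\log(K^d+1)$. Take the functions $Z_A$ from Lemma 3.1 with $\delta=\varepsilon/16$.

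Use the median-of-means estimator with $n=O(V\varepsilon^{-2}\log(|\mathcal A|/\varepsilon))$ samples. With probability at least $1-\varepsilon/4$, it estimates every $\mathbb E_{WP}Z_A$ within $\varepsilon/16$, and hence every $P(A)$ within $\varepsilon/8$.

Output a distribution $Q$ that minimizes the largest discrepancy from these estimates. On the same event, $|P(A)-Q(A)|\le\varepsilon/4$ for all $A\in\mathcal A$, so (6) gives $\mathrm{TV}(P,Q)\le\varepsilon/2$. The expected error is therefore at most $\varepsilon$. Under (3), $\log n\lesssim h+\Gamma$.

**Lower bound of order $h$.** We may give the learner clean samples, since it can corrupt them itself. Let $k=\lfloor e^{h/16}\rfloor$. Choose $k$ disjoint pairs of sequences and one further sequence $x_0$. Put mass $1-8\varepsilon$ on $x_0$, and mass $8\varepsilon/k$ on an independently and uniformly chosen member of each pair. The entropy is at most $\log2+H/2\le H$.

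If $n\le k/2$, at least half of the pairs are unobserved. Each unobserved pair contributes at least $4\varepsilon/k$ to the posterior expected TV error. The risk is then at least $2\varepsilon$. Hence $n^\star>k/2$, and $\log n^\star\gtrsim h$ because $h\ge1/\varepsilon_0$ is large.

**Lower bound of order $\Gamma$.** If $\Gamma<Ch$, the previous bound suffices. Otherwise, use the pair constructed in Appendix C.2. Le Cam's two-point inequality bounds the risk below by

$$2\varepsilon\big(1-n\,\mathrm{TV}(WP_+,WP_-)\big)\ge2\varepsilon\big(1-4\varepsilon ne^{-c\Gamma}\big).$$

For this to be at most $\varepsilon$, we need $n\ge e^{c\Gamma}/(8\varepsilon)\ge e^{c\Gamma}$. ∎

## D. Deferred Proofs for Section 4

**Proof of Theorem 4.1(a).** The derivation of (7) does not use (3), and it is valid with $h=\max\{1,H/\varepsilon\}$. It gives $\mathrm{KL}(WP\|WQ)\ge\varepsilon^2/(16V)$. Since $\sigma=0$, Lemma 3.1 gives $\log V\lesssim H/\varepsilon+\log(1/\varepsilon)$.

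**Proof of Theorem 4.1(b).** By Definition 2.1(ii), there are tokens $a\ne b$ with $\kappa:=\max\{1,\chi^2(W_b\|W_a)\}<\infty$. Use $\mu=\delta_b$, block length $\ell=d$, the nodes $\mathcal N_2$, and

$$r=\big\lfloor(d/(e^3\kappa))^{1/5}\big\rfloor .$$

Here $N=r^3$, so Lemma C.2 gives $\|W\sum_wc_wU_w\|_1\le e^{-r}$ for large $d$.

We next reduce the entropy. For each node $w>1$, let $\widehat U_w$ be the empirical law of $M_w=\lceil e^{2r}(1+\kappa)^w\rceil$ independent draws from $U_w$. For each $x$ in the support of $U_w$, the density of $W\delta_x$ with respect to $W_a^{\otimes d}$ has second moment at most $(1+\kappa)^w$. Hence

$$\mathbb E\|W\widehat U_w-WU_w\|_1^2\le(1+\kappa)^w/M_w\le e^{-2r}.$$

Fix realizations for which each norm is at most $e^{-r}$. Keep $\widehat U_0=U_0$ and $\widehat U_1=U_1$. Then $f=\sum_wc_w\widehat U_w$ has total mass zero, $\|f\|_1=1$ and $\|Wf\|_1\le2e^{-r}$.

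Set $P=2f^+$ and $Q=|f|$. Then $Q(\mathrm{supp}\,P)=1/2$, and (8) gives $\mathrm{KL}(WP\|WQ)\le2e^{-r}$.

It remains to bound the entropy of $P$. The signs alternate, so $c_1<0$, and $U_1$ is not a component of $P$. Every node $w>1$ satisfies $w\ge r$, so $\log M_w\le(3+\log(1+\kappa))\,w$. Under $P$, the index $w$ has mean at most $2C_0$, and hence has bounded entropy. Therefore

$$\mathrm{Ent}(P)\le O(1)+2C_0\big(3+\log(1+\kappa)\big).$$

The same bound on the mean shows that $P$ puts mass at least $1-2C_0/r$ on the constant sequence $(a,\dots,a)$. ∎
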